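# The Price of a Kernel in Budget Online Multiple Kernel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Budget online multiple kernel learning asks how well one can predict with $m$ kernels when only $B$ kernel evaluations are allowed per round. Existing guarantees effectively divide the budget by $m$, so $\sqrt T$ regret costs $mT$ evaluations per round. We show that the minimax regret for convex Lipschitz losses, against the unit ball of the best convex combination of the kernels, is

$$\min\Big\{T,\ \sqrt T+\frac{T}{\sqrt B}+T^{5/8}\Big(\frac mB\Big)^{3/8}\Big\}$$

up to a factor $(\log mT)^{O(\log\log T)}$. Thus $\sqrt T$ regret costs about $T+mT^{1/3}$ evaluations per round, and $T^{2/3}$ arbitrary kernels are essentially as cheap as one. For classification with margin $1/U$, the optimal number of mistakes is $\min\{T,\ U^2+U^{8/3}m/B\}$ up to a factor of the same kind, once $B$ is slightly above the necessary threshold of order $U^2$. The upper bounds hold for every fixed sequence of examples. The lower bounds hold for all randomized learners that access the kernels by evaluation, even with unlimited memory.

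## 1 Introduction

Online multiple kernel learning removes the need to commit to a kernel before seeing the data (Hoi et al., 2013). Statistically, this flexibility is nearly free: the regret against the best combination of $m$ kernels is of order $\sqrt{T\log m}$ (Kakade et al., 2012). Computationally it is expensive, because each new instance is compared with up to $T$ support vectors (SVs) under each kernel.

For one kernel, budget algorithms limit this cost by discarding or subsampling SVs (Dekel et al., 2005; Cavallanti et al., 2007; Zhang et al., 2013). Lu, Hoi, Sahoo and Zhao (2015) brought this idea to multiple kernels. Their Sparse Passive Aggressive (SPA) algorithm samples SVs and favors kernels that have performed well. They observed that, in practice, the whole pool then costs little more than its best member. Their analysis does not capture this effect. With $B$ SVs in total, its worst-case regret term is at best of order $T\sqrt{m/B}$.

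To our knowledge, later guarantees for arbitrary kernels have the same order when cost is counted in kernel evaluations. Sharing one buffer saves memory, but every kernel is still evaluated on that buffer (Li and Liao, 2022a, 2024). Evaluating one kernel per round gives regret $\tilde O(\sqrt{mT})$ at $B=T$ (Li and Liao, 2022b). Random feature methods (Shen et al., 2019) require additional access to the kernels. The known lower bounds already arise for a single kernel (Cesa-Bianchi et al., 2015; Li and Liao, 2022a), so they do not say what an additional kernel must cost.

In this paper, we determine that cost. At $\sqrt T$ regret, the first kernel costs about $T$ evaluations per round and each further kernel costs about $T^{1/3}$. We obtain the entire trade-off, both for regret and for mistakes. For example, at $m=B=T$ the bound $T\sqrt{m/B}$ is trivial, while the minimax regret is $T^{5/8+o(1)}$.

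The algorithm has three parts. It estimates the usefulness of a kernel without training that kernel. It evaluates a mixture of all kernels at roughly the cost of one. Finally, it runs betting strategies on several time scales, which allows the expensive estimates to be refreshed only rarely. The lower bound hides one useful kernel among random Gram matrices.

Section 2 gives the model and the algorithm, Section 3 states the results, and Section 4 concludes. The proofs are in the supplementary material.

## 2 Budget Online Multiple Kernel Learning by Sparse Betting

We first specify the budget and the learning tasks, and then build the algorithm.

### 2.1 Problem Setting and Preliminaries

Let $\kappa_1,\dots,\kappa_m$ be kernels with $\kappa_i(x,x)\le1$, Hilbert spaces $\mathcal H_i$, and feature maps $\phi_i(x)=\kappa_i(x,\cdot)$. Competitors are measured by

$$\|f\|=\inf\Big\{\sum_i\|f_i\|_{\mathcal H_i}: f=\sum_i f_i\Big\}.$$

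This is the smallest norm of $f$ under any convex combination of the kernels (Micchelli and Pontil, 2005). For all real $g_t$,

$$\sum_t g_tf(x_t)\le\|f\|\max_i\Big\|\sum_t g_t\phi_i(x_t)\Big\|.\tag{1}$$

The kernels and the examples $(x_t,y_t)$, $t\le T$, are fixed in advance. In round $t$, the learner receives $x_t$, predicts $\hat y_t\in\mathbb R$, and sees $y_t$. A learner has **budget $B\ge1$** if it accesses instances and kernels only through values $\kappa_i(x_s,x_{s'})$ with $s,s'\le t$, and requests at most $B$ of them in each round. This count includes training. A kernel expansion with $B$ SVs in total takes $B$ evaluations to apply.

We consider two tasks, each with its own feedback $g_t$.

- **Regret.** The loss $\ell_t=\ell(\cdot,y_t)$ is nonnegative, convex and 1-Lipschitz, with $\ell_t(0)\le1$. We take $-g_t$ to be a subgradient at $\hat y_t$. The hinge, logistic and absolute losses qualify when $|y_t|\le1$.
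- **Classification.** Here $y_t=\pm1$, and a mistake means $y_t\hat y_t\le0$. We take $g_t=y_t$ on mistakes and $g_t=0$ otherwise.

In both tasks $|g_t|\le1$ and $g_t\hat y_t\le1$. For the first task, the latter follows from $g_t\hat y_t\le\ell_t(0)-\ell_t(\hat y_t)$. A round is *active* if $g_t\ne0$.

Unless stated otherwise, $T\ge3$. We write

$$\Lambda=3\ln(2mT),\qquad \Psi(a)=\sqrt a+\frac a{\sqrt B}+a^{5/8}\Big(\frac mB\Big)^{3/8}.$$

The letters $c,C$ denote positive absolute constants, and $\Gamma$ denotes a factor $\Lambda^{O(\log\log T)}=(mT)^{o(1)}$. Their values may change between statements.

### 2.2 Sparse Betting for Online Multiple Kernel Learning

**Sparse students.** Let $v\in\mathcal H_i$ have at most $L$ SVs, where $L$ is a power of two. A *student of $v$ with rate $p$* starts at $u_1=0$. In round $t$ it outputs $u_t(x_t)$. With probability $p$, it then consults $v$ to compute $e_t=v(x_t)-u_t(x_t)$, and updates

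$$u_{t+1}=u_t+e_t\phi_i(x_t)\qquad\text{if } e_t^2>\frac1{pL}.$$

In all other cases $u_{t+1}=u_t$. This is a sampled passive aggressive step (Crammer et al., 2006) in the spirit of SPA. Its target is another predictor, so it uses no labels.

**The evaluator.** Suppose we want the values of $h=\sum_i\theta_iv_i$, where $\theta$ is a probability vector, with accuracy parameter $\eta\in(0,1]$. Put

$$k=\log_2L,\qquad p_j=2^j/L,\qquad M=\lceil12(k+1)/\eta^2\rceil.$$

A student of *grade* $j\le k$ has rate $p_j$. The student of grade $k+1$ is $v_i$ itself.

For each $j=0,\dots,k$, draw $M/p_j$ independent indices $i\sim\theta$. For each draw, run independent students of $v_i$ of grades $j+1$ and $j$. In round $t$, average the differences of their outputs over the draws, and sum these averages over $j$. The *evaluator* outputs the median $\hat h_t$ of $\lceil C\Lambda\rceil$ independent copies of this sum. The telescoping follows multilevel Monte Carlo (Giles, 2008).

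**The core.** A *core* with horizon $n\le T$, a power of two, offers predictions and takes at most $n$ *steps*. In a step, it is *fed* one round in which its offer was used since its previous step. After a step it has some *deferred work*, which must be finished before it makes further offers.

Set $L_0=n$. Until $L_J=1$, define

$$K_j=\min\big\{L_j,\ 2^{1+\lfloor\log_2(n/L_j)/9\rfloor}\big\},\qquad L_{j+1}=L_j/K_j.$$

The quantity $\log_2(n/L_j)$ equals 1 at $j=1$ and then grows by a factor of at least $10/9$ until the last level. Hence

$$J=O(\log\log T),\qquad 2\le K_j\le2(n/L_j)^{1/9}.\tag{2}$$

Put $r_j=(21\Lambda)^{J-j}\sqrt{L_j}$.

Level $j$ partitions the $n$ steps into consecutive intervals of length $L_j$. For $j<J$, each interval consists of $K_j$ intervals of the next level, called its *blocks*. It has two *bettors*: one owns the odd blocks and the other the even blocks. Each bettor starts with wealth $1/(2n)$.

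Consider a bettor of level $j$. Write $L=L_j$, $K=K_j$ and $\lambda=r_{j+1}\sqrt K$. Before one of its blocks, let $W$ be its wealth, and put

$$S_i=\sum_t g_t\phi_i(x_t),\qquad a_i=\sqrt{\|S_i\|^2+\lambda^2},$$

where the sum runs over the rounds fed in its own earlier blocks. The bettor stakes zero in its first block and outside its own blocks. For each of its other blocks, it proceeds as follows.

1. It computes estimates $\hat a_i$ for all $i$, using Lemma 2 below with $\xi=1/(8K)$. This is deferred work, divided evenly among the $L/K$ steps of the preceding block, which belongs to the other bettor.
2. It starts an evaluator with $\eta=(2K)^{-1/2}$ for
$$h=\sum_i\hat\theta_i\frac{S_i}{\hat a_i},\qquad \hat\theta_i\propto e^{\hat a_i/\lambda}.$$
The evaluator runs in every round until the block ends, whether or not the core's offer is used.
3. In round $t$ it stakes $W\hat h_t/(4\lambda)$, clipped in absolute value to its current wealth. If round $t$ is fed, its wealth changes by $g_t$ times this stake.

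The core offers the sum of all stakes. If an evaluator is about to exceed the cost in Lemma 1, the core shuts down and offers zero from then on. A core with $n=1$ always offers zero.

Reductions to betting and the addition of predictions come from Cutkosky and Orabona (2018) and Cutkosky (2019). Learners on nested intervals are familiar from Daniely et al. (2015). Here the bettors on short intervals keep the sums $S_i$ from changing quickly, so that bettors on long intervals can use old estimates.

Algorithm 1 alternates between two cores, giving each one time for its deferred work.

> **Algorithm 1: Sparse Betting**
>
> **Input:** $m$, $B$, $T$.
>
> **For** phases $a=1,2,4,\dots$:
>
> 1. Let $n$ be the largest power of two not exceeding
> $$\max\Big\{1,\ \min\Big\{a,\ \frac B{C\Lambda^4},\ \Big(\frac{aB}{C\Lambda^4m}\Big)^{3/4}\Big\}\Big\}.$$
> Set $\tau=a/n$ and start two fresh cores with horizon $n$.
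> 2. **For** epochs $e=1,\dots,n$:
>    - Until $\tau$ active rounds have occurred, predict with core $e\bmod2$. In each of the first $\tau$ rounds, perform a $1/\tau$ fraction of the other core's deferred work.
>    - Feed one of these $\tau$ active rounds, chosen uniformly, to core $e\bmod2$.

## 3 Theoretical Analysis

We first analyze the two estimation procedures and the core, and then derive the guarantees of Algorithm 1. After that we show that these guarantees are nearly optimal.

**Lemma 1.** *Let $L\le T$ be a power of two, and let each $v_i$ have norm at most 1 and at most $L$ SVs. For every fixed instance sequence there are nonrandom $s_t\ge0$ with $\sum_ts_t\le1$ such that the following holds for each $t$. With probability at least $1-e^{-\Lambda}$,*

$$|\hat h_t-h(x_t)|\le\eta\sqrt{1/L+s_t},$$

*and the evaluator makes $O(\Lambda^3L/\eta^2)$ kernel evaluations in round $t$.*

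**Remark.** The numbers $s_t$ are summable over the whole stream. The lemma therefore controls the total error on any short subsequence, even one selected by the algorithm's own mistakes.

**Lemma 2.** *Let $S$ be a sum of at most $L\le T$ terms $g_s\phi_i(x_s)$ with $|g_s|\le1$. Let $\lambda^2\ge L$, $a=\sqrt{\|S\|^2+\lambda^2}$ and $\xi\in(0,1]$. With $O(\Lambda^2L^{4/3}/\xi^2)$ kernel evaluations one can compute $\hat a>0$ such that $a\le\hat a\le(1+\xi)a$ with probability at least $1-e^{-\Lambda}$.*

**Remark.** Computing $\|S\|^2$ directly takes order $L^2$ evaluations. Our estimator reduces variance by deflation, as Hutch++ does for traces (Meyer et al., 2021). Related statistics have fast estimators under assumptions on the kernel or the data (Domingo-Enrich et al., 2023; Choi et al., 2026).

**Lemma 3.** *A core makes $O(\Lambda^4n)$ kernel evaluations per round, plus $O(\Lambda^3mn^{1/3})$ deferred evaluations per step. For every $f$ and every feeding rule based on the past,*

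$$\mathbb E\sum_{t\text{ fed}}g_t\big(f(x_t)-\hat y_t\big)\le1+\|f\|(r_0+1).$$

**Theorem 1.** *Algorithm 1 has budget $B$ and stores $O(B)$ instances. For all kernels and all fixed sequences it satisfies the following.*

*(a) In the regret task, for every $f$,*

$$\mathbb E\sum_{t=1}^T\big[\ell_t(\hat y_t)-\ell_t(f(x_t))\big]\le\Gamma(1+\|f\|)\Big(\sqrt T+\frac T{\sqrt B}+T^{5/8}\Big(\frac mB\Big)^{3/8}\Big).$$

*(b) In the classification task, if $U\ge1$, $\|f\|\le U$ and $B\ge\Gamma U^2$, then*

$$\mathbb E[\text{mistakes}]\le2\sum_{t=1}^T[1-y_tf(x_t)]_++\Gamma\Big(U^2+\frac{U^{8/3}m}B\Big).$$

**Remark.** The algorithm does not need to know $\|f\|$. The competitor may use all $m$ kernels at once, whereas the guarantee for SPA concerns the best single kernel.

The lower bound rests on the difficulty of detecting a constant added to a random Gram matrix. Let $D$ be a large even integer, and put $N=D^2$ and $d=\lceil C_0D\ln D\rceil$ for a large absolute constant $C_0$. Let $b_s,p_s\in\mathbb R^d$ for $s\le N$, and $M\in\mathbb R^{d\times d}$, have independent $\mathcal N(0,1/d)$ entries. Define

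$$z_s=b_s+p_s,\qquad F_{st}=\langle z_s,z_t\rangle+b_s^\top(M+M^\top+6I)b_t.\tag{3}$$

**Lemma 4.** *There is $\delta$ with $cD^{-3/2}(\ln D)^{-1/2}\le\delta\le1$ such that the following holds. For every deterministic algorithm making at most $D^2/2$ adaptive queries $(s,t)$ with $s\ne t$, the transcripts under the answers $F_{st}$ and under the answers $F_{st}+\delta$ are within total variation distance $0.07$.*

**Remark.** Brennan et al. (2021) study Wishart matrices observed on a fixed set of entries. Here the observed set depends on the answers. Our proof uses shifts in two opposite directions, an idea from statistical mechanics (Pfister, 1981). It also bounds an operator norm by Gaussian averaging, as in Catoni and Giulini (2017).

**Theorem 2.** *There are absolute constants $U_0,c>0$ with the following property. Let $U\ge U_0$ and $T\ge1$, and suppose that at least one of the following holds:*

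$$\text{(i) } T\le U^2,\qquad\text{(ii) } B\le U^2/4,\qquad\text{(iii) } BT\le\frac{c\,mU^{8/3}}{(\ln U)^{2/3}}.$$

*Then for every learner with budget $B$ there are $m$ kernels and a fixed sequence on which it makes at least $T/4$ mistakes in expectation, although some $f$ of norm at most $U$ in a single $\mathcal H_i$ satisfies $f(x_t)=y_t$ for all $t$.*

**Corollary 1.** *Consider any learner with budget $B$.*

*(a) For $U\ge1$, its worst-case expected regret for the absolute loss against $\{\|f\|\le U\}$ is at least*

$$c\min\big\{T,\ U\Psi(T)/(\ln T)^{1/4}\big\}.$$

*(b) For $U\ge U_0$, on sequences where some $f$ with $\|f\|\le U$ has zero hinge loss, its worst-case expected number of mistakes is at least*

$$c\min\Big\{T,\ U^2+\frac{U^{8/3}m}{B(\ln U)^{2/3}}\Big\}.$$

*If $B\le U^2/4$, this number is at least $T/4$.*

**Remark.** Predicting zero has regret at most $T$, so Theorem 1 and Corollary 1 give the minimax rates in the abstract. Up to factors $\Gamma$, the budget needed for $\sqrt T$ regret is $T+mT^{1/3}$. On long separable streams, the budget needed for the Perceptron's $U^2$ mistakes is $U^2+mU^{2/3}$.

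## 4 Conclusions

We determined, up to subpolynomial factors, the minimax regret and the separable mistake bound of online multiple kernel learning under a budget of kernel evaluations. An additional kernel has a polynomial cost, but that cost is only the cube root of the per-round cost of the first kernel.

The results have limits. The upper bounds assume a sequence fixed in advance, and the factor $\Gamma$ is too large for the algorithm to be practical as stated. The regret lower bound uses the absolute loss, so other losses may admit better rates. The hard kernels are constructed for the proof, and structured families such as Gaussian kernels may be easier.

## Supplementary Material

### Appendix A: Proof for Lemma 1

Consider a student of $v$ with rate $p$. Define $e_t=v(x_t)-u_t(x_t)$ in every round. An update decreases $\|v-u_t\|^2$ by

$$2e_t^2-e_t^2\kappa_i(x_t,x_t)\ge e_t^2.$$

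Since $\|v\|\le1$, the student makes fewer than $pL$ updates. In particular, a student of grade 0 is always zero. The coin of round $t$ is independent of $e_t$, so

$$\sum_t p\,\mathbb E\big[e_t^2\mathbf 1\{e_t^2>1/(pL)\}\big]\le1.$$

Let $s_{j,t}$ be the $t$-th term of this sum for $p=p_j$, averaged over $i\sim\theta$. The mean squared error $\varepsilon_{j,t}$ of grade $j$, also averaged over $i$, satisfies

$$p_j\varepsilon_{j,t}\le1/L+s_{j,t}\quad(j\le k),\qquad\varepsilon_{k+1,t}=0.$$

Put $s_t=(k+1)^{-1}\sum_js_{j,t}$, so that $\sum_ts_t\le1$.

The expectation of one copy of the estimator telescopes to $h(x_t)$. Its variance is at most

$$\sum_{j=0}^k\frac{p_j}M\,2(\varepsilon_{j,t}+\varepsilon_{j+1,t})\le\frac{3(k+1)}M(1/L+s_t)\le\frac{\eta^2}4(1/L+s_t).$$

By Chebyshev's inequality, each copy has the required accuracy with probability at least $3/4$. The median therefore fails with probability at most $e^{-\Lambda}/2$.

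Evaluating all students of one copy costs at most $\sum_j(M/p_j)\,3p_jL=3ML(k+1)$. Since $k+1\le\Lambda$, all copies together cost $O(\Lambda^3L/\eta^2)$. The number of consultations in round $t$ is a sum of independent Bernoulli variables with mean $O(\Lambda^3/\eta^2)$. By a Chernoff bound it is $O(\Lambda^3/\eta^2)$, except with probability $e^{-\Lambda}/2$. Each consultation costs at most $L$. ∎

### Appendix B: Proof for Lemma 2

Pad $S$ with zero terms until it has $L$ terms. Let $\psi$ be a uniformly random term, and put $\mu=\mathbb E\psi=S/L$.

For a power of two $d$, let $A_d$ be a product of independent factors $I-\psi\otimes\psi$, whose number is uniform on $\{0,\dots,d-1\}$. Each factor is a self-adjoint contraction, and

$$\|(I-\psi\otimes\psi)w\|^2\le\|w\|^2-\langle w,\psi\rangle^2.$$

Summing this inequality along $d$ factors gives, for fixed $w$ and a fresh $\psi$,

$$\mathbb E\langle A_dw,\psi\rangle^2\le\|w\|^2/d.$$

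The adjoint of $A_d$ has the same distribution, so it obeys the same bound.

Let $D$ be the largest power of two not exceeding $L^{2/3}$. Using independent copies throughout, set $R_d=A_d-A_{2d}$ for $d<D$, and $R_D=A_D$. Since $A_1=I$, we have $\sum_d\mathbb ER_d=I$. Moreover $\|R_d\|\le2$, and

$$\mathbb E\langle R_dw,\psi\rangle^2\le4\|w\|^2/d,\qquad\mathbb E\langle R_d\psi,w\rangle^2\le4\|w\|^2/d.$$

Let $\hat\mu,\hat\mu'$ be independent averages of $k_d=\lceil L/\sqrt d\rceil$ fresh terms, and put $Y_d=\langle R_d\hat\mu,\hat\mu'\rangle$. Then $L^2\sum_dY_d$ has mean $\|S\|^2$. Expand both averages around $\mu$. The four resulting terms are orthogonal in mean square, and centering only decreases second moments. Hence

$$\mathbb EY_d^2\le4\|\mu\|^4+\frac{8\|\mu\|^2}{k_dd}+\frac4{k_d^2d}\le4\big(\|\mu\|^2+1/L\big)^2.$$

The $Y_d$ are independent, so $L^2\sum_dY_d$ has variance at most $4\Lambda a^4$.

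We now count evaluations. The vector $\hat\mu-A_d\hat\mu$ is a combination of fewer than $d$ sampled terms. Its coefficients, and its inner product with $\hat\mu'$, take $O(d(k_d+d))$ evaluations. The same holds for $A_{2d}$. For $d<D$, the term $\langle\hat\mu,\hat\mu'\rangle$ cancels in $Y_d$. For $d=D$, it costs $k_D^2$. The total is

$$O\big(L\sqrt D+D^2+L^2/D\big)=O(L^{4/3}).$$

Take the median of $O(\Lambda)$ averages, each of $O(\Lambda/\xi^2)$ copies. The result $Q$ satisfies $|Q-\|S\|^2|\le\xi a^2/3$ with probability at least $1-e^{-\Lambda}$. Then

$$\hat a^2=\frac{\max\{Q,0\}+\lambda^2}{1-\xi/3}$$

has the required property. ∎

### Appendix C: Proof for Lemma 3

**Cost.** At each level, at most one bettor is staking and at most one is estimating. By Lemma 1 and (2), the former costs $O(\Lambda^3KL)=O(\Lambda^3n)$ per round. By Lemma 2 and (2), the latter costs

$$O\big(m\Lambda^2K^2L^{4/3}\big)\cdot\frac KL=O(m\Lambda^2n^{1/3})$$

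per step. There are at most $\Lambda$ levels.

**Wealth.** There are at most $2n$ bettors, so the total initial wealth is at most 1. Clipping keeps every wealth nonnegative. A step changes the total by $g_t\hat y_t\le1$. Thus, on every run,

$$\text{each wealth is at most }n+1,\qquad-\sum_{t\text{ fed}}g_t\hat y_t\le1.\tag{4}$$

**Successful runs.** Each estimate and each evaluator uses fresh randomness. Conditionally on the history at its start, an evaluator sees a fixed instance sequence, because it runs in every round. If the preceding estimates succeeded, then $\|S_i/\hat a_i\|\le1$, so Lemma 1 applies. There are at most $2n$ blocks in total. Hence all guarantees of Lemmas 1 and 2 hold, except with probability

$$2n(m+T)e^{-\Lambda}\le1/n.$$

Assume from now on that they hold. In particular, the core does not shut down.

We claim that, for every prefix $P$ of every interval of level $j$,

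$$\max_i\Big\|\sum_{t\in P}g_t\phi_i(x_t)\Big\|\le r_j.\tag{5}$$

Here steps are identified with the rounds fed in them, and only steps that actually occur are considered. The claim holds at level $J$, since $r_J=1$. Suppose it holds at level $j+1$, and consider a bettor of level $j$. Write $r=r_{j+1}$, so that $r\ge\sqrt{L/K}\ge1$ and $\lambda=r\sqrt K$.

*Step 1: the realized gains are small.* By Lemma 1 and the Cauchy–Schwarz inequality, in each of the bettor's blocks

$$\sum_{t\in\text{block}}|\hat h_t-h(x_t)|\le\eta\sqrt{2L/K}\le r/\sqrt K.\tag{6}$$

For its first block we take $h=\hat h_t=0$. Since $\|h\|\le1$, inequality (1), the induction hypothesis and (6) show that all partial sums of $g_t\hat h_t$ in the block are at most $2r$ in absolute value. Also $|\hat h_t|\le2r$ on fed rounds.

By induction over the steps of the block, the current wealth is at least $W/2$ and each fed stake is at most $W/2$ in absolute value. So no fed stake is clipped.

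Let $\hat\gamma=\sum_{t\in\text{block}}g_t\hat h_t$. A completed block multiplies the wealth by $1+x$, where $x=\hat\gamma/(4\lambda)$ and $|x|\le1/(2\sqrt K)$. Using $\ln(1+x)\ge x-x^2$ and (4), the sum over the bettor's completed blocks satisfies, at any time,

$$\sum\hat\gamma\le4\lambda\big(\ln(2n(n+1))+1/4\big)\le(4\Lambda+1)\lambda.\tag{7}$$

*Step 2: the gains control the norms.* Define

$$\Phi(S)=\lambda\ln\sum_ie^{a_i/\lambda},\qquad\theta_i\propto e^{a_i/\lambda}.$$

Let $D_i$ be the increment of $S_i$ in a block, so $\|D_i\|\le r$. Along the segment from $S$ to $S+D$ we have $|a_i'|\le r$ and $a_i''\le r^2/\lambda$. Therefore

$$\Phi''=\mathbb E_\theta a_i''+\operatorname{Var}_\theta(a_i')/\lambda\le2r^2/\lambda.$$

Taylor's theorem gives

$$\Phi(S+D)\le\Phi(S)+\gamma+\frac{r^2}\lambda,\qquad\gamma=\sum_i\theta_i\frac{\langle S_i,D_i\rangle}{a_i}.\tag{8}$$

Since $\|S_i\|\le Kr$, we have $a_i\le2\lambda\sqrt K$. Hence $0\le(\hat a_i-a_i)/\lambda\le1/(4\sqrt K)$. The ratio of $\hat\theta_i/\hat a_i$ to $\theta_i/a_i$ thus has logarithm at most $3/(8\sqrt K)$ in absolute value, and lies within $1/\sqrt K$ of 1. Together with (6), this gives $|\gamma-\hat\gamma|\le2r/\sqrt K$.

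Sum (8) over the at most $K$ completed blocks and apply (7):

$$\max_i\|S_i\|\le\Phi(S)\le\lambda(1+\ln m)+(4\Lambda+1)\lambda+2\lambda+\lambda\le10\Lambda\lambda.$$

A prefix of the interval consists of completed odd blocks, completed even blocks, and a prefix of one more block. Its sum has norm at most $20\Lambda\lambda+r\le21\Lambda\lambda=r_j$. This proves (5).

Finally, combine (1), (4) and (5) at level 0. On unsuccessful runs the norm in (5) is at most $n$, which adds at most $\|f\|$ to the expectation. ∎

### Appendix D: Proof for Theorem 1

A phase with $n=1$ makes no evaluations. Otherwise, by Lemma 3, its cost per round is

$$O\big(\Lambda^4n+\Lambda^3mn^{4/3}/a\big).$$

This is at most $B$ when the constant in Algorithm 1 is large enough. Each epoch lasts at least $\tau$ rounds, so deferred work is finished in time. The fed instances and the students' SVs number $O(\Lambda^4n)=O(B)$. The position of the round to be fed can be drawn at the start of the epoch, so no other instances need to be kept.

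Condition on the history at the start of phase $a$. In an epoch, list the values $g_t(f(x_t)-\hat y_t)$ of the $\tau$ active rounds. If the stream ends during the epoch, pad the list with zeros, and regard the selected round as fed if it exists. The selected position has no effect until the epoch ends, so it is independent of the list. The expected sum of the list is therefore $\tau$ times the expected fed value.

By Lemma 3, the phase contributes at most

$$2\tau\big(1+\|f\|(r_0+1)\big)\le4(1+\|f\|)(21\Lambda)^J\frac a{\sqrt n}\le\Gamma(1+\|f\|)\Psi(a),$$

because the choice of $n$ gives $a/\sqrt n\le C\Lambda^2\Psi(a)$.

Let $A$ be the number of active rounds. Phase $a$ starts only if $a\le A+1$. The function $\Psi$ is concave and satisfies $\Psi(2a)\ge\sqrt2\,\Psi(a)$. Summing over the phases and applying Jensen's inequality yields

$$\mathbb E\sum_{t=1}^Tg_t\big(f(x_t)-\hat y_t\big)\le\Gamma(1+\|f\|)\,\Psi(\mathbb EA+1).\tag{9}$$

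Part (a) follows from convexity of the losses and $A\le T$.

For part (b), $A$ is the number of mistakes. On a mistake,

$$g_t(f(x_t)-\hat y_t)\ge y_tf(x_t)\ge1-[1-y_tf(x_t)]_+.$$

Let $H$ be the total hinge loss of $f$, and put $x=\mathbb EA+1$. Then (9) gives

$$x\le H+1+2\Gamma U\Big(\sqrt x+\frac x{\sqrt B}+x^{5/8}\Big(\frac mB\Big)^{3/8}\Big).$$

If $B\ge(12\Gamma U)^2$, the middle term in the bracket contributes at most $x/6$. By Young's inequality, the other two contribute at most $x/6+C(\Gamma U)^2$ and $x/6+C(\Gamma U)^{8/3}m/B$. Rearranging and enlarging $\Gamma$ proves (b). ∎

### Appendix E: Proof for Lemma 4

We construct a volume-preserving deformation of the Gaussian variables that shifts all queried entries by a prescribed amount. We first use it to bound its own second-order effect on the Gaussian density, and then to compare the two transcripts.

**Step 1: a good event.** Write $\omega=(b,p,M)$. Its density is proportional to $e^{-d\|\omega\|^2/2}$. Call $\omega$ *good* if $\|M\|_{\rm op}\le3$ and the Gram matrix of any $2D$ of the vectors $b_s,p_s$ is within $0.1$ of the identity in operator norm.

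For $k\le d$, all singular values of a $k\times d$ matrix with independent $\mathcal N(0,1/d)$ entries are within $\sqrt{k/d}+\epsilon$ of 1, except with probability $2e^{-d\epsilon^2/2}$ (Davidson and Szarek, 2001). A union bound over at most $(2N)^{2D}$ subsets shows that $\Pr(\text{good})\to1$ as $D\to\infty$, provided $C_0$ is large enough.

For a set $V$ of indices, let $b_V$ and $z_V$ be the matrices with the corresponding rows. Suppose that $\omega$ is good and $|V|\le D$. Then $b_V$ has singular values in $[1/2,2]$, and $\|z_Vb_V^\top-I\|_{\rm op}\le0.2$. Consequently,

$$\|(z_Vb_V^\top)^{-1}\|_{\rm op}\le2,\tag{10}$$

and this remains true after $p$ moves by at most $0.1$ in Frobenius norm.

**Step 2: admissible shifts.** Fix a good $\omega$ and a simple graph $G$ on $[N]$ with at most $D^2/2$ edges. A vertex is *heavy* if its degree exceeds $D$, and *light* otherwise. There are at most $D$ heavy vertices. Define

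$$\mathcal A_G=\big\{u+\xi:\ \|u\|_2\le1,\ u=0\text{ on heavy vertices},\ \|\xi\|_\infty\le D^{-1/2}\big\}.$$

For $\alpha=u+\xi$ and $\beta=v+\zeta$ in $\mathcal A_G$, summing over ordered edges gives

$$\sum_{(s,t)}\alpha_s^2\beta_t^2\le4\sum_{(s,t)}(u_s^2+1/D)(v_t^2+1/D)\le16.\tag{11}$$

Let $w_\alpha$ be the minimum-norm vector with $\langle b_s,w_\alpha\rangle=\alpha_s$ for all heavy $s$. Put $\bar\alpha_s=\langle b_s,w_\alpha\rangle$ for all $s$. Both $w_\alpha$ and $\bar\alpha$ are linear in $\alpha$.

If $\alpha\in\mathcal A_G$, then $\|w_\alpha\|\le2$, so any $D$ coordinates of $\bar\alpha$ have Euclidean norm at most 4. Apart from its $D$ largest light coordinates, all coordinates of $\bar\alpha$ are thus at most $4/\sqrt D$ in absolute value. Hence $\bar\alpha\in4\mathcal A_G$.

Put $e_{st}=\alpha_s\beta_t-\bar\alpha_s\bar\beta_t$, which vanishes when both $s$ and $t$ are heavy. For a light vertex $s$ with neighborhood $V(s)$, define $h_s\in\mathbb R^{V(s)}$ by

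$$h_{st}=\begin{cases}e_{st},&t\text{ light},\\ e_{st}+e_{ts},&t\text{ heavy}.\end{cases}$$

By (11), $\|h\|_F\le C$ whenever $\alpha,\beta\in\mathcal A_G$.

**Step 3: the flow.** For $\alpha,\beta\in\mathcal A_G$, consider the differential equation, in time $r$,

$$\dot b=0,\qquad\dot M=w_\alpha w_\beta^\top,\qquad\dot p_s=X_s.$$

Here $X_s=0$ for heavy or isolated $s$, and otherwise

$$X_s=b_{V(s)}^\top\big(z_{V(s)}b_{V(s)}^\top\big)^{-1}h_s.$$

While (10) holds, $\|X\|_F\le4\|h\|_F\le C$. So the flow from a good point exists, and satisfies (10), for $|r|\le c_0$, where $c_0$ is an absolute constant.

For light $s$ and $t\in V(s)$, we have $\langle X_s,z_t\rangle=h_{st}$. On every edge, the derivative of $\langle z_s,z_t\rangle$ is therefore $e_{st}+e_{ts}$. The second term of (3) has derivative $\bar\alpha_s\bar\beta_t+\bar\alpha_t\bar\beta_s$. Thus

$$\dot F_{st}=H_{st}:=\alpha_s\beta_t+\alpha_t\beta_s\qquad\text{on every edge of }G.\tag{12}$$

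The vector $X_s$ does not depend on $p_s$, and $\dot M$ does not depend on $M$. The vector field has zero divergence, so the flow preserves Lebesgue measure.

Next we bound the change of $E(r)=\|\omega(r)\|^2/2$. For light $s$, put

$$\Xi_s=\big(b_{V(s)}z_{V(s)}^\top\big)^{-1}b_{V(s)}p_s.$$

Let $\Xi$ be the $N\times N$ matrix with these rows, padded with zeros. Let $\Xi^\circ$ be obtained from it by setting the heavy columns to zero. Then

$$\dot E=\langle M,w_\alpha w_\beta^\top\rangle+\langle\Xi,h\rangle.$$

Differentiating $b_{V(s)}z_{V(s)}^\top\Xi_s=b_{V(s)}p_s$ gives

$$\dot\Xi_s=\big(b_{V(s)}z_{V(s)}^\top\big)^{-1}b_{V(s)}\Big(X_s-\sum_t\Xi^\circ_{st}X_t\Big).$$

Hence $\|\dot\Xi\|_F\le4(1+\|\Xi^\circ\|_{\rm op})\|X\|_F$.

Let $\chi=1+\|\Xi^\circ\|_{\rm op}$ at time 0. This number does not depend on $\alpha$ or $\beta$. Gronwall's inequality gives $\|\dot\Xi\|_F\le C\chi$ for $|r|\le c_0$, and so $|\ddot E|\le C\chi$. Therefore

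$$E(r)-E(0)\le rQ(\alpha,\beta)+C_1\chi r^2,\tag{13}$$

where $Q(\alpha,\beta)=\dot E(0)$ is bilinear and $C_1$ is an absolute constant. If $u$ and $v$ vanish on heavy vertices, then $w_u=w_v=0$ and

$$Q(u,v)=u^\top\Xi^\circ v.\tag{14}$$

**Step 4: adaptive queries.** Let $\mathrm{tr}_{H'}(\omega)$ be the transcript when the answers are entries of $F(\omega)+H'$. Let $G(\omega)$ be the graph queried in $\mathrm{tr}_0(\omega)$. From now on, $\chi$ and $Q$ refer to this graph.

Fix $\alpha,\beta\in\mathbb R^N$ and $|r|\le c_0$. Let $\Omega$ be the set of good $\omega$ with $\alpha,\beta\in\mathcal A_{G(\omega)}$. Map $\omega\in\Omega$ to $\omega(r)$ by the flow for $G(\omega)$. By (12) and induction over the queries,

$$\mathrm{tr}_{-rH}(\omega(r))=\mathrm{tr}_0(\omega).$$

Since $H$ is fixed, $\omega(r)$ determines $G(\omega)$, and then determines $\omega$ by reversing the flow. The map is thus injective. It preserves volume on each of the finitely many sets where $G(\omega)$ is constant.

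Put $R_r=\mathbf 1_\Omega\,e^{-d(E(r)-E(0))}$. A change of variables gives, for every measurable set $\mathcal S$ of transcripts,

$$\Pr(\mathrm{tr}_{-rH}\in\mathcal S)\ge\mathbb E\big[R_r\mathbf 1\{\mathrm{tr}_0\in\mathcal S\}\big].\tag{15}$$

In particular, $\mathbb ER_r\le1$.

**Step 5: $\chi$ is bounded with high probability.** Let $c_1=\min\{c_0,1,1/(2C_1)\}$. Apply $\mathbb ER_{-c_1}\le1$ and (13), and average over independent $\alpha,\beta\sim\mathcal N(0,I_N/d)$:

$$\mathbb E_\omega\Big[\mathbf 1_{\rm good}\ \mathbb E_{\alpha,\beta}\Big[\mathbf 1\{\alpha,\beta\in\mathcal A_{G(\omega)}\}\,e^{d(c_1Q(\alpha,\beta)-C_1\chi c_1^2)}\Big]\Big]\le1.\tag{16}$$

Fix a good $\omega$. By (14), there are $u,v$ of norm at most 1, vanishing on heavy vertices, with $Q(u,v)=\chi-1$. Substitute $\alpha=u+\xi$ and $\beta=v+\zeta$, where $\xi,\zeta\sim\mathcal N(0,I_N/d)$. The change of density is at least

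$$e^{-d(\langle u,\xi\rangle+\langle v,\zeta\rangle+1)}.$$

Restrict to the event $\|\xi\|_\infty,\|\zeta\|_\infty\le D^{-1/2}$. It has probability at least $1-4Ne^{-d/(2D)}\ge1/4$, and it implies $\alpha,\beta\in\mathcal A_{G(\omega)}$. Conditionally on this event, $\xi$ and $\zeta$ are independent and centered. By bilinearity and Jensen's inequality, the inner expectation in (16) is at least

$$\tfrac14e^{d(c_1(\chi-1)-C_1\chi c_1^2-1)}\ge\tfrac14e^{d(c_1\chi/2-2)}.$$

Markov's inequality now gives

$$\Pr(\text{good and }\chi>6/c_1)\le4e^{-d}.\tag{17}$$

**Step 6: two opposite shifts.** Take $\alpha=\beta=D^{-1/2}\mathbf 1$, which belongs to every $\mathcal A_G$. Then $H_{st}=2/D$. Let $r=c_2/\sqrt d$ for a small absolute constant $c_2$. The linear terms in (13) cancel, so on the good event

$$\sqrt{R_rR_{-r}}\ge e^{-C_1\chi c_2^2}.$$

By (17), $\mathbb E\sqrt{R_rR_{-r}}\ge0.998$ when $c_2$ is small and $D$ is large.

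Put $\mu=\mathbb E\min\{R_r,R_{-r}\}$. Then $\mathbb E\max\{R_r,R_{-r}\}\le2-\mu$. The Cauchy–Schwarz inequality gives $\mu(2-\mu)\ge0.998^2$, so $\mu\ge0.93$. By (15), for every $\mathcal S$,

$$\Pr(\mathrm{tr}_{-rH}\in\mathcal S)+\Pr(\mathrm{tr}_{rH}\notin\mathcal S)\ge0.93.$$

The transcripts under the offsets $-2r/D$ and $2r/D$ are therefore within total variation distance $0.07$. Apply this to the algorithm that first adds $2r/D$ to each answer. The lemma follows with $\delta=4c_2/(D\sqrt d)$. ∎

### Appendix F: Proof for Theorem 2 and Corollary 1

We take $x_t=t$ and draw the kernels and labels before the game. A lower bound on average then yields a fixed hard instance.

**Case (i).** Let every kernel matrix be the identity, and let the labels be independent random signs. The function $f(t)=y_t$ has norm $\sqrt T\le U$. Each round is a mistake with probability at least $1/2$.

**Case (ii).** We use a cluster construction like that of Cesa-Bianchi et al. (2015). Assign the instances independently and uniformly to $4B$ clusters, half labeled $+1$ and half labeled $-1$. Every kernel is the indicator that two instances share a cluster. The label function has norm at most $2\sqrt B\le U$.

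Condition on the past clusters and the learner's coins. Simulate round $t$, answering zero to every comparison of $x_t$ with an earlier instance. The learner tests at most $B$ clusters and makes a prediction. This prediction is a mistake on at least $2B$ clusters, of which at least $B$ are untested. If $x_t$ lies in one of those, the simulation is the real run. So the mistake probability is at least $1/4$.

**Case (iii).** Put $D=2\lfloor c'U^{4/3}/(\ln U)^{1/3}\rfloor$ and $q=D^2/2$. Choose $c'$ small, then $U_0$ large and $c$ small. Lemma 4 then applies, with

$$65/\delta\le U^2,\qquad q\ge10BT/m.$$

Let the labels be independent random signs. For each $i$, draw an independent copy $F^{(i)}$ of (3) on the index set $[T]$, keeping the same $d$. Let $\iota^{(i)}_s$ be the indicator that $\|b_s\|\le2$, $\|p_s\|\le2$ and $\|M\|_{\rm op}\le3$ in that copy. For $i^*\in\{0,1,\dots,m\}$, define

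$$\kappa_i(s,t)=\frac{y_sy_t}{65}\Big(\iota_s^{(i)}\iota_t^{(i)}F^{(i)}_{st}+\delta\,\mathbf 1\{i=i^*\}\Big)\quad(s\ne t),\qquad\kappa_i(t,t)=1.$$

The matrix $(\iota_s\iota_tF_{st})$ is positive semidefinite, with diagonal at most 64. So these are valid kernels. For $i^*\ge1$ we have $\kappa_{i^*}\succeq(\delta/65)yy^\top$, and hence $f(t)=y_t$ has norm at most $\sqrt{65/\delta}\le U$ in $\mathcal H_{i^*}$.

Write $\Pr_{i^*}$ and $\mathbb E_{i^*}$ for the resulting law. Let $Y$ be the fraction of mistakes, and let $N_i$ be the number of queries to kernel $i$.

Replacing $(b_s,p_s)$ by $y_s(b_s,p_s)$ preserves their distribution and the indicators, and multiplies $F_{st}$ by $y_sy_t$. Under $\Pr_0$, the kernel matrices are therefore independent of the labels. Thus $\mathbb E_0Y\ge1/2$.

Now fix $i\ge1$, and condition on the labels, the learner's coins and the other kernels. Stop the learner just before its $(q+1)$-th query to kernel $i$. The queries made to this kernel involve at most $2q=N$ instances. Number them in order of first appearance. Their latent vectors can be drawn when they first appear, so we obtain an algorithm of the kind considered in Lemma 4.

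On the good event of Appendix E, which has probability at least $0.99$, all the indicators involved equal 1. Hence the stopped transcripts under $\Pr_0$ and $\Pr_i$ are within total variation distance $0.1$. The variable $Y\mathbf 1\{N_i\le q\}$ is a function of the stopped transcript with values in $[0,1]$. It follows that

$$\mathbb E_iY\ge\mathbb E_0\big[Y\mathbf 1\{N_i\le q\}\big]-0.1\ge0.4-\Pr\nolimits_0(N_i>q).$$

Since $\sum_iN_i\le BT$, the average over $i$ of the last probability is at most $BT/(mq)\le0.1$. Some $i$ therefore has $\mathbb E_iY\ge0.3$. This proves Theorem 2.

**Corollary 1(a).** Let

$$U_*=\max\Big\{U_0,\ \min\big\{\sqrt T,\ 2\sqrt B,\ C(BT/m)^{3/8}(\ln T)^{1/4}\big\}\Big\}.$$

Since $\ln U_*=O(\ln T)$, one of the conditions of Theorem 2 holds for $U_*$ when $C$ is large. Multiply the labels and the competitor of that theorem by $\epsilon=\min\{1,U/U_*\}$. The competitor now has norm at most $U$ and zero absolute loss. Each sign mistake costs the learner at least $\epsilon$. The expected regret is at least $\epsilon T/4$, which gives the stated bound.

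**Corollary 1(b).** Apply Theorem 2 with horizon

$$T'=\min\Big\{T,\ \Big\lfloor\max\Big\{U^2,\ \frac{c\,mU^{8/3}}{B(\ln U)^{2/3}}\Big\}\Big\rfloor\Big\},$$

and fill the remaining rounds by repeating an example. The last assertion is case (ii). ∎
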